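# Midpoint Feedback: The Capability Limit for High-Order Systems with Unknown Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer an open question from 2002 on how much uncertainty feedback can withstand. The system is $y_{t+1}=f(y_t,\dots,y_{t-p+1})+u_t+w_{t+1}$, where $f$ is unknown and $L$-Lipschitz in the $\ell_1$ norm. For $p=1$, Xie and Guo showed that stabilization is possible exactly when $L<\frac32+\sqrt2$. For higher orders, Zhang and Guo proved impossibility above a constant $\Lambda_p>\frac12$, and it remained open whether stabilization is possible for all smaller $L$. We show that the answer is no for every $p\ge2$. We also prove that the true critical constant is $(2+o(1))/p$. Our key step is to treat each large control error as the discovery of a new sample of a Lipschitz function, and to bound these discoveries by a packing argument.

## 1 Introduction

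A controller that does not know its plant must learn while it acts. Each prediction error pushes the state toward regions with no data, where the next error may be larger. Whether learning can keep up depends on how rich the class of possible plants is.

Xie and Guo (2000) made this precise for first-order systems with an unknown $L$-Lipschitz nonlinearity. One feedback law stabilizes the whole class if and only if $L<\frac32+\sqrt2$. Zhang and Guo (2002) extended the impossibility half to order $p$. They proved that no stabilizing law exists when

$$L+\tfrac12\ \ge\ \left(1+\tfrac1p\right)(pL)^{1/(p+1)}\quad\text{and}\quad pL>1. \tag{1}$$

For $p=1$ this is the exact threshold. Guo (2002), in his ICM lecture, left open whether a stabilizing law exists whenever $p>1$ and (1) fails. We know of no later answer.

In this work, we answer the question for every $p\ge 2$ and determine the threshold asymptotically. Our starting point is Bayes-CPACE (Lee et al. 2018), an exploration algorithm built on C-PACE (Pazis and Parr 2013). It bounds a Lipschitz function using stored samples and divides queries into known and unknown ones. A covering number then limits how often a query can be unknown.

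Applied directly to our problem, that argument improves the small-gain condition $pL<1$ only by an amount exponentially small in $p$. We strengthen it with the following observation:

> If a Lipschitz function is bounded from both sides, a large error separates the query from earlier samples of similar value by twice the usual distance. At that distance, the packing number of a cube no longer depends on its dimension.

We make four contributions, writing $L_p$ for the critical constant at order $p$:

1. A simple law, Midpoint, shows that $pL_p>1$ for every $p$ (Proposition 3.1).
2. The same law stabilizes the system whenever $pL\le 2-40/p$ (Theorem 3.1).
3. No law does substantially better, since $pL_p\le 2+O(\sqrt{\ln p/p})$ (Theorem 4.1). Hence $pL_p\to2$.
4. Condition (1) is not sharp for any $p\ge2$ (Theorem 4.2).

## 2 Preliminaries

This section defines the control problem, compares it with exploration, and reviews earlier results.

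### 2.1 High-Order Uncertain Systems

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Let $\mathcal F_p(L)$ be the set of functions $f:\mathbb R^p\to\mathbb R$ with $|f(x)-f(x')|\le L\|x-x'\|$. The system is

$$y_{t+1}=f(x_t)+u_t+w_{t+1},\qquad x_t=(y_t,\dots,y_{t-p+1}),\qquad t\ge0 .$$

The disturbances satisfy $|w_t|\le\bar w$ for an unknown constant $\bar w$. A *feedback law* is any sequence of maps that give $u_t$ as a function of $y_{1-p},\dots,y_t$.

**Definition 2.1 (Critical Constant).** The pair $(p,L)$ is *stabilizable* if one feedback law achieves $\sup_t(|y_t|+|u_t|)<\infty$ for every $f\in\mathcal F_p(L)$, every $x_0$ and every bounded disturbance. The *critical constant* $L_p$ is the supremum of the $L$ for which $(p,L)$ is stabilizable.

The two sides of the first inequality in (1) differ by $-\frac12$ at $L=1/p$, and their difference increases to infinity from there. So (1) says $L\ge\Lambda_p$ for a unique $\Lambda_p>1/p$. With $\lambda=(p\Lambda_p)^{1/(p+1)}>1$, we have

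$$\Lambda_p+\tfrac12=\lambda+\frac{\lambda}{p}=\lambda+\Lambda_p\lambda^{-p}. \tag{2}$$

In particular, $\Lambda_p>\frac12$ for every $p$.

### 2.2 Comparison of Exploration vs Stabilization

In PAC exploration, the space and the accuracy are fixed in advance. Any finite covering number then bounds the number of mistakes.

In stabilization, each mistake becomes a coordinate of the next $p$ queries, so mistakes enlarge the region that must be covered. A finite covering number is no longer enough. It must be so small that the controller finishes learning one scale before its own errors carry it to the next.

### 2.3 Related Work

Limits of feedback are also known for parametric systems (Guo 1997) and semiparametric systems (Huang and Guo 2012). Guo (2020) surveys the area. The impossibility proofs of Xie and Guo (2000) and Zhang and Guo (2002) drive each output outside the range of the earlier ones. Theorem 4.2 refines that construction, while Theorem 4.1 uses a different one.

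Covering arguments for nearest-neighbor prediction appear in Kulkarni and Posner (1995), and for exploration in Kakade, Kearns, and Langford (2003). The predictor we use is also known. It appears in set-membership identification (Milanese and Novara 2004), adaptive control (Calliess et al. 2020) and online learning (Mao, Paes Leme, and Schneider 2018). Our contribution is its analysis in this closed loop. We also borrow the averaging argument of Plotkin (1960) and the exponential potential used in balancing games (Spencer 1977).

| Source | Order | Stabilizable | Not stabilizable |
|---|---|---|---|
| Small gain ($u\equiv0$) | all $p$ | $pL<1$ | |
| Xie and Guo (2000) | $p=1$ | $L<\frac32+\sqrt2$ | $L\ge\frac32+\sqrt2$ |
| Zhang and Guo (2002) | all $p$ | | $L\ge\Lambda_p$, where $p\Lambda_p>p/2$ |
| This paper | all $p\ge2$ | some $L>1/p$ | some $L<\Lambda_p$ |
| This paper | $p\to\infty$ | $pL\le2-40/p$ | $pL\ge2+o(1)$ |

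*Table 1: Bounds on the capability of feedback.*

## 3 Midpoint: Stabilization from Representative Samples

This section presents the feedback law and its guarantees. All proofs are in the supplementary material.

### 3.1 Definitions

After step $t$, the controller knows the sample $(x_t,z_t)$, where

$$z_t=y_{t+1}-u_t=f(x_t)+w_{t+1}.$$

**Definition 3.1 (Envelopes).** For $t\ge1$, let

$$U_t(x)=\min_{0\le s<t}\big(z_s+L\|x-x_s\|\big),\qquad \ell_t(x)=\max_{0\le s<t}\big(z_s-L\|x-x_s\|\big).$$

The upper envelope plays the role of the optimistic estimate in Bayes-CPACE. The lower envelope is its pessimistic counterpart.

### 3.2 Algorithm

**Algorithm 1 (Midpoint).** *Input:* $p$ and $L$.

1. Apply $u_0=0$ and store $(x_0,z_0)$.
2. For $t=1,2,\dots$, apply $u_t=-\frac12\big(U_t(x_t)+\ell_t(x_t)\big)$, observe $y_{t+1}$, and store $(x_t,z_t)$.

The law does not use $\bar w$. The remaining statements in this section concern its trajectories.

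### 3.3 Analysis of Stability

We begin with the inequality that gives the factor of two.

**Lemma 3.1 (Two-Sided Error Bound).** For $0\le s<t$,

$$|2y_{t+1}-(z_t-z_s)|\le 2\bar w+L\|x_t-x_s\|, \tag{3}$$

$$|y_{t+1}|\le 2\bar w+L\|x_t-x_s\|. \tag{4}$$

Inequality (4) is the usual nearest-neighbor bound. Combined with a cover, it already passes the small-gain limit.

**Proposition 3.1 (Direct Covering).** For every $p$, Midpoint stabilizes the system if $pL\le1+8^{-p}/4$.

Inequality (3) says more. Without noise, if $y_{t+1}>\theta$ and $z_t\le z_s$, then $\|x_t-x_s\|>2\theta/L$. When $pL<2$, this exceeds $p\theta$, which is the largest possible mean distance between two independent draws from a distribution on $[-\theta,\theta]^p$.

Large errors also move later queries outside that cube. We therefore use a threshold that responds to them.

**Definition 3.2 (Known Query).** Fix $\beta\in(0,1)$, and let

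$$\theta_0=\max\{|y_{1-p}|,\dots,|y_1|,\ 2\bar w/\beta\},\qquad \kappa_n=\frac2p\Big(1+\frac1p\Big)^{\min(n,\,p-1)}\quad(n\ge0).$$

Set $\theta_t=\theta_0$ for $t<0$, and define recursively

$$e_t=\max(|y_t|-\theta_{t-1},\,0),\qquad \theta_t=\theta_0+\sum_{i=1}^t\kappa_{t-i}\,e_i .$$

The query $x_t$ is *known* if $e_{t+1}=0$. Otherwise it is an *escape* with *overshoot* $e_{t+1}$. Write $E_t=\sum_{j=0}^{p-1}e_{t-j}$. Note that $e_t=0$ for $t\le1$.

**Lemma 3.2 (Threshold Growth).** The sequence $\theta_t$ is nondecreasing. For $t\ge0$,

$$\theta_t\le\theta_0+\frac6p\sum_{i=1}^te_i,\qquad \sum_{j=1}^p\theta_{t-j}+2E_t\le p\theta_t,\qquad \|x_t\|\le p\theta_t .$$

**Lemma 3.3 (Dimension-Free Packing).** Let $s,s'$ be independent and identically distributed on $\{0,\dots,t\}$. Then

$$\mathbb E\|x_s-x_{s'}\|\le p\theta_t-2E_t+2\,\mathbb E[E_s].$$

Escapes must be far apart on average, and Lemma 3.3 leaves little room for them.

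**Lemma 3.4 (Bounded Overshoot).** If $pL\le2(1-\beta)$, then for every $T\ge1$,

$$\sum_{i=1}^Te_i\le\frac{3\theta_T+2\theta_0}{\beta}.$$

These lemmas give the stability theorem.

**Theorem 3.1 (Midpoint Stabilizes).** If $p>20$ and $pL\le2-40/p$, then Midpoint stabilizes the system, and

$$\sup_t|y_t|\le34\max\{|y_{1-p}|,\dots,|y_1|,\ p\bar w/10\}.$$

*Proof sketch.* Raising the threshold to a large value $\theta$ requires a total overshoot of order $p\theta$. Packing allows only order $\theta/\beta$. For $\beta=20/p$ these are incompatible.

## 4 Impossibility Results

In this section $w\equiv0$. We fix an arbitrary feedback law and let an adversary choose $z_t$ after seeing $u_t$, so that $y_{t+1}=u_t+z_t$. The choices are *consistent* if $|z_t-z_s|\le L\|x_t-x_s\|$ for all $s,t$.

Consistent choices always come from a single plant. The function $f(x)=\inf_s(z_s+L\|x-x_s\|)$ is finite, lies in $\mathcal F_p(L)$, and satisfies $f(x_t)=z_t$ (McShane 1934). Running the law on this $f$ reproduces the trajectory.

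**Large orders.** The adversary makes successive queries behave like the words of an error-correcting code. It does so by choosing signs according to the next lemma.

**Lemma 4.1 (Balancing on Windows).** Let $0<\eta\le1$. Suppose vectors $\xi_1,\xi_2,\ldots\in[-1,1]^N$ arrive one at a time, each possibly depending on earlier signs. One can choose $\sigma_t\in\{\pm1\}$ on seeing $\xi_t$ so that, for every coordinate $k$ and every $t\ge p$,

$$\sum_{i=t-p+1}^t\sigma_i\xi_{i,k}\ \ge\ -\eta p-\frac1\eta\ln\frac{3N}{\eta^2}.$$

**Theorem 4.1 (Matching Limit).** Let $p\ge400$ and $pL\ge2/(1-8\sqrt{\ln p/p})$. For every feedback law and every $x_0$, some $f\in\mathcal F_p(L)$ makes the output unbounded.

**Corollary 4.1 (Asymptotic Capability).** For $p\ge400$,

$$2-\frac{40}p\ \le\ pL_p\ \le\ \frac{2}{1-8\sqrt{\ln p/p}} .$$

In particular, $\lim_{p\to\infty}pL_p=2$.

**All orders.** Corollary 4.1 shows that $L_p<\Lambda_p$ for large $p$. To reach every $p\ge2$, we return to the construction behind (1).

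For $t\le0$, let $I_t$ be one fixed compact interval of positive length containing the entries of $x_0$. For $t\ge1$, let $I_t$ be the smallest interval containing $I_{t-1}$ and $y_t$. Write $B_t$ for its length. We say that $y_t$ *exits upward* if $y_t>\max I_{t-1}$, and *exits downward* if $y_t<\min I_{t-1}$.

If the earlier choices are consistent, then the consistent choices of $z_t$ form the interval $[\ell_t(x_t),U_t(x_t)]$.

**Lemma 4.2 (Freedom Outside a Box).** For $t\ge1$, this interval has half-width $L(B_t-B_{t-p})+g_t$, where

$$g_t=\tfrac12\big(U_t(c_t)-\ell_t(c_t)\big)\ge0$$

and $c_t$ is the point of $I_{t-1}\times\dots\times I_{t-p}$ nearest to $x_t$.

Using only $g_t\ge0$ leads to (1). When $p\ge2$, the box has corners that carry no sample, and the adversary can turn toward one of them.

**Lemma 4.3 (Turning Gain).** Let $p\ge2$ and $t\ge p+2$, and let the choices be consistent. Suppose that $y_{t-p-1},\dots,y_t$ exit upward and $y_{t+1}$ exits downward. Suppose also that $z_{t-1}=U_{t-1}(x_{t-1})$ and $z_t=\ell_t(x_t)$. Then

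$$g_{t+1}\ge L(B_{t-1}-B_{t-2}).$$

**Theorem 4.2 (Condition (1) Is Never Sharp for $p\ge2$).** For every $p\ge2$ there is an $L<\Lambda_p$ with the following property. For every feedback law and every $x_0$, some $f\in\mathcal F_p(L)$ makes the output unbounded. Hence $L_p<\Lambda_p$.

*Proof sketch.* The adversary repeatedly attempts the turn in Lemma 4.3. The controller can obstruct it only by aiming away from the center of $I_t$, which also gives the adversary a gain. Either gain pays for a small reduction in $L$.

## 5 Discussion

We have shown that condition (1) is sharp only at first order. At high order, the best feedback tolerates asymptotically twice the total gain $pL$ allowed by the small-gain condition. The constant two has a geometric source: the mean distance between points of a cube is at most half its $\ell_1$ diameter.

Two questions remain. We have not found the exact value of $L_p$ for any fixed $p\ge2$, and Theorem 4.2 gives no useful numerical estimate of $\Lambda_p-L_p$. The error terms in Corollary 4.1 also do not match, and we do not know whether $pL_p\ge2$ for every $p$.

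## 6 Supplementary Material

### 6.1 Proof of Lemma 3.1

For all $s<t$ we have $|z_t-z_s|\le2\bar w+L\|x_t-x_s\|$. Hence $z_t-U_t(x_t)\le2\bar w$. The definition of $\ell_t$ gives $z_t-\ell_t(x_t)\le z_t-z_s+L\|x_t-x_s\|$. Adding these,

$$2y_{t+1}=\big(z_t-U_t(x_t)\big)+\big(z_t-\ell_t(x_t)\big)\le z_t-z_s+2\bar w+L\|x_t-x_s\|.$$

Exchanging the roles of the envelopes gives the other half of (3). Combining (3) with the bound on $|z_t-z_s|$ gives (4). ∎

### 6.2 Proof of Proposition 3.1

If $y_t$ is bounded, then so are $z_t$ and $u_t=y_{t+1}-z_t$. Here and in Section 6.6 it therefore suffices to bound the output.

Let $\varepsilon=8^{-p}/4$. Choose $M>0$ with $M\ge\max_{i\le1}|y_i|$ and $\varepsilon M\ge2\bar w+L\|x_0\|$. For $t\ge 1$, put $M_t=\max(M,\max_{i\le t}|y_i|)$. Inequality (4) with $s=0$ gives $M_{t+1}\le(1+2\varepsilon)M_t$.

If $M_{t+1}>M_t$, then $|y_{t+1}|>M$. In that case (4) gives, for every $s<t$,

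$$\|x_t-x_s\|_\infty\ge\frac{\|x_t-x_s\|}{p}>\frac{1-\varepsilon}{1+\varepsilon}M>\frac M2 .$$

Suppose $T$ is the first time with $M_T>2M$. All queries before time $T$ lie in $[-2M,2M]^p$, which is covered by $8^p$ cubes of side $M/2$. Queries that increase $M_t$ lie in distinct cubes. Thus $M_T\le(1+2\varepsilon)^{8^p}M\le\exp(1/2)M<2M$, a contradiction. ∎

### 6.3 Proof of Lemma 3.2

The sequence $\kappa_n$ is positive, nondecreasing and less than $6/p$. This gives monotonicity and the first inequality.

For the second, put $\kappa_n=0$ for $n<0$. Both sides contain the term $p\theta_0$, so we compare the coefficients of $e_{t-n}$. On the right, the coefficient is $p\kappa_n$. On the left, for $0\le n\le p-1$, it is

$$\sum_{m=0}^{n-1}\kappa_m+2=2(1+1/p)^n=p\kappa_n .$$

For $n\ge p$, it is $\sum_{j=1}^p\kappa_{n-j}\le p\kappa_n$.

The third inequality follows from the second, because $|y_i|\le\theta_{i-1}+e_i$. ∎

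### 6.4 Proof of Lemma 3.3

If $Y,Y'$ are independent with a common distribution function $F$ supported on $[-\theta,\theta]$, then

$$\mathbb E|Y-Y'|=\int_{-\theta}^{\theta}2F(v)(1-F(v))\,dv\le\theta .$$

Fix $0\le j<p$ and clip $y_{s-j}$ to $[-\theta_{t-j-1},\theta_{t-j-1}]$. Since $\theta_{s-j-1}\le\theta_{t-j-1}$, clipping moves it by at most $e_{s-j}$. Therefore

$$\mathbb E|y_{s-j}-y_{s'-j}|\le\theta_{t-j-1}+2\,\mathbb E[e_{s-j}].$$

Sum over $j$ and apply the second inequality of Lemma 3.2. ∎

### 6.5 Proof of Lemma 3.4

Let $t_1<\dots<t_n$ be the times $t\in[1,T-1]$ with $y_{t+1}>\theta_t$. We weight these escapes geometrically. Let $\mu_0$ be the point mass at time $0$. Let $\mu_k$ be $(1-\beta)\mu_{k-1}$ plus mass $\beta$ at $t_k$. With $s,s'$ drawn independently from $\mu_k$, define

$$\bar z_k=\mathbb E[z_s],\qquad \bar E_k=\mathbb E[E_s],\qquad D_k=\mathbb E\|x_s-x_{s'}\|.$$

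Put $\alpha=L/(2(1-\beta))\le1/p$, and define the potential

$$\Psi_k=\bar z_k+\alpha D_k-2\alpha(2-\beta)\bar E_k .$$

**Each escape raises the potential.** Fix $k\ge1$. Write $t=t_k$ and $d=\mathbb E_{s\sim\mu_{k-1}}\|x_t-x_s\|$. The distribution $\mu_{k-1}$ is supported on times before $t$. Average (3) over it and multiply by $\beta$. Since $\bar z_k-\bar z_{k-1}=\beta(z_t-\bar z_{k-1})$, we get

$$2\beta y_{t+1}\le2\beta\bar w+(\bar z_k-\bar z_{k-1})+\beta Ld. \tag{5}$$

The identity $D_k=(1-\beta)^2D_{k-1}+2\beta(1-\beta)d$ gives

$$\beta Ld=\alpha(D_k-D_{k-1})+\alpha(2-\beta)\,\beta D_{k-1}. \tag{6}$$

Lemma 3.3 and the identity $\bar E_k-\bar E_{k-1}=\beta(E_t-\bar E_{k-1})$ give

$$\beta D_{k-1}\le\beta p\theta_t-2(\bar E_k-\bar E_{k-1}). \tag{7}$$

Substitute (6) and (7) into (5). Using $2\bar w\le\beta\theta_t$ and $\alpha p\le1$,

$$2\beta y_{t+1}\le\Psi_k-\Psi_{k-1}+\beta^2\theta_t+\beta(2-\beta)\theta_t=\Psi_k-\Psi_{k-1}+2\beta\theta_t .$$

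Thus $2\beta e_{t+1}\le\Psi_k-\Psi_{k-1}$.

**The potential is bounded.** We have $\Psi_0=z_0$. For $s\le T$, Lemma 3.2 gives

$$|z_s-z_0|\le2\bar w+L(\|x_s\|+\|x_0\|)\le\beta\theta_0+2(1-\beta)(\theta_T+\theta_0)\le2\theta_T+2\theta_0. \tag{8}$$

Lemma 3.3 at time $T$ gives

$$\alpha D_n-2\alpha(2-\beta)\bar E_n\le\alpha(D_n-2\bar E_n)\le\theta_T.$$

Hence $\Psi_n-\Psi_0\le3\theta_T+2\theta_0$.

The overshoots with positive output therefore sum to at most $(3\theta_T+2\theta_0)/(2\beta)$. The inequalities we used are unchanged when all $y_t$ and $z_t$ are negated. So the same bound holds for negative outputs, and adding the two proves the lemma. ∎

### 6.6 Proof of Theorem 3.1

Take $\beta=20/p$. Lemmas 3.2 and 3.4 give

$$\theta_T\le\theta_0+\tfrac3{10}(3\theta_T+2\theta_0).$$

Thus $\theta_T\le16\theta_0$ for every $T$. By (4) with $s=0$ and the estimate in (8), we have $|y_{t+1}|\le2\theta_t+2\theta_0\le34\theta_0$ for $t\ge1$. The earlier outputs are bounded by $\theta_0$. ∎

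### 6.7 Proof of Lemma 4.1

Set $W_{0,k}=1$ and

$$W_{t,k}=1+\exp(-\eta^2-\eta\sigma_t\xi_{t,k})\,W_{t-1,k}.$$

Choose $\sigma_t$ to minimize $\Phi_t=\sum_kW_{t,k}$. The minimum is at most the average over the two signs, and $\cosh(\eta\xi)\le\exp(\eta^2/2)$ for $|\xi|\le1$. So

$$\Phi_t\le N+\exp(-\eta^2/2)\,\Phi_{t-1}\le N+(1-\eta^2/3)\,\Phi_{t-1}.$$

By induction, $\Phi_t\le3N/\eta^2$. Let $S$ be the sum in the statement. Unrolling the recursion for $p$ steps gives $\exp(-\eta^2p-\eta S)\le W_{t,k}\le 3N/\eta^2$. Taking logarithms finishes the proof. ∎

### 6.8 Proof of Theorem 4.1

Set

$$\eta=2\sqrt{\ln p/p}<\tfrac14,\qquad \nu=\exp(\eta/p),\qquad A=2p^2/\eta,\qquad N=p^2+1 .$$

We have $1-1/\nu\ge\eta/(2p)$ and $\nu^{p^2}\ge\exp(\eta^2p)=p^4$. It follows that

$$A(1-1/\nu)\ge p,\qquad A\nu^{-p^2}\le\eta,\qquad \ln(3N/\eta^2)\le\eta^2p. \tag{9}$$

**Scales.** Put $r_j=\nu^jr_0$ for $1-p\le j\le0$, with $r_0>0$ so large that $|y_j|\le Ar_j$ for these $j$. For $t\ge1$, let

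$$r_t=\max(\nu r_{t-1},\ |y_t|/A).$$

Then $|y_j|\le Ar_j$ for every $j$. Call $i\ge1$ a *reset* if $r_i>\nu r_{i-1}$. At a reset, $|y_i|=Ar_i$, while $|y_j|\le Ar_i/\nu$ for all $j<i$. By (9),

$$|y_i-y_j|\ge pr_i\qquad\text{for all }j<i. \tag{10}$$

**The adversary.** Choose $z_0$ so large that time $1$ is a reset. For $t\ge1$, play $z_t=z_0+\sigma_tr_t$, with the signs determined as follows.

Define targets $v_{t,0}=0$ and $v_{t,k}=y_{t+1-k}$ for $1\le k\le p^2$, using $0$ if the index is below $1-p$. Let $\xi_{t,k}$ be $(u_t+z_0-v_{t,k})/r_t$ clipped to $[-1,1]$. These $N$ numbers are available before $z_t$ is chosen, so we can select $\sigma_t$ by Lemma 4.1.

If $\xi$ is a real number $b$ clipped to $[-1,1]$, then $|\sigma+b|\ge1+\sigma\xi$ for $\sigma=\pm1$. Therefore $|y_{t+1}-v_{t,k}|\ge r_t(1+\sigma_t\xi_{t,k})$. By Lemma 4.1 and (9), for $t>p$ and $0\le k\le p^2$,

$$\sum_{i=t-p+1}^t\frac{|y_i-v_{i-1,k}|}{r_{i-1}}\ge(1-2\eta)p. \tag{11}$$

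**Separation.** We claim that

$$\|x_t-x_s\|\ge(1-4\eta)\,p\,r_t\qquad\text{for all }0\le s<t. \tag{12}$$

Write $k=t-s$, so that $\|x_t-x_s\|=\sum_{i=t-p+1}^t|y_i-y_{i-k}|$. There are two cases.

1. *The window $(t-p,t]$ contains a reset.* Let $i$ be the last one. Then $r_i\ge\nu^{-p}r_t\ge(1-\eta)r_t$, and (10) gives (12).

2. *The window contains no reset.* Then $t>p$, and $r_{i-1}\ge\nu^{-p}r_t\ge(1-\eta)r_t$ for every $i$ in the window. If $k\le p^2$, apply (11) with this $k$. If $k>p^2$, apply (11) with the target $0$, and note that $|y_{i-k}|\le A\nu^{-p^2}r_{i-1}\le\eta r_{i-1}$. Either way,
$$\sum_{i=t-p+1}^t\frac{|y_i-y_{i-k}|}{r_{i-1}}\ge(1-3\eta)p.$$
Since $(1-\eta)(1-3\eta)\ge1-4\eta$, this gives (12).

The hypothesis says that $(1-4\eta)pL\ge2$. So $|z_t-z_s|\le2r_t\le L\|x_t-x_s\|$, and the choices are consistent. Since $r_t\to\infty$, inequality (12) with $s=0$ shows that the output is unbounded. ∎

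Corollary 4.1 follows from Theorems 3.1 and 4.1.

### 6.9 Proof of Lemma 4.2

Every $x_s$ with $s<t$ lies in the box $I_{t-1}\times\dots\times I_{t-p}$. Working one coordinate at a time gives

$$\|x_t-x_s\|=\|x_t-c_t\|+\|c_t-x_s\|.$$

Hence $U_t(x_t)=U_t(c_t)+L\|x_t-c_t\|$ and $\ell_t(x_t)=\ell_t(c_t)-L\|x_t-c_t\|$.

The distance from $y_i$ to $I_{i-1}$ is $B_i-B_{i-1}$, so $\|x_t-c_t\|=B_t-B_{t-p}$. Finally, consistency and the triangle inequality give $\ell_t\le U_t$ everywhere. ∎

### 6.10 Proof of Lemma 4.3

Put $a=y_{t-1}-y_{t-2}=B_{t-1}-B_{t-2}$ and $\Delta_i=\|x_i-x_{i-1}\|$. The upward exits imply that, coordinatewise,

$$x_s\le x_{t-2}\le x_{t-1}\le x_t\qquad\text{for all }s\le t-2.$$

Distances add along such a chain. By consistency, both envelopes equal $z_i$ at a stored point $x_i$. The two prescribed choices are therefore

$$z_{t-1}=z_{t-2}+L\Delta_{t-1},\qquad z_t=z_{t-1}-L\Delta_t. \tag{13}$$

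The first coordinate shows that $\Delta_{t-1}\ge a$. The second coordinate, which exists because $p\ge2$, shows that $\Delta_t\ge a$.

The point $c=c_{t+1}$ has first coordinate $\min I_t\le y_{t-2}$ and second coordinate $y_{t-1}$. By definition, $2g_{t+1}$ is the minimum over $s,s'\le t$ of

$$Q=z_s-z_{s'}+L\|c-x_s\|+L\|c-x_{s'}\|.$$

We show that $Q\ge2La$ in each of three cases.

1. *Both indices are at most $t-1$.* The second coordinates of $x_s$ and $x_{s'}$ are at most $y_{t-2}$, while that of $c$ is $y_{t-2}+a$. So $\|c-x_s\|+\|c-x_{s'}\|\ge\|x_s-x_{s'}\|+2a$. Consistency gives $Q\ge2La$.

2. *Both indices are at least $t-1$.* The first coordinates of $x_s$ and $x_{s'}$ are at least $y_{t-1}$, while that of $c$ is at most $y_{t-1}-a$. The same argument applies.

3. *One index is $t$ and the other is some $j\le t-2$.* By (13),
$$|z_t-z_j|\le L\|x_{t-2}-x_j\|+L|\Delta_{t-1}-\Delta_t|.$$
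Also,
$$\|c-x_t\|+\|c-x_j\|\ge\|x_t-x_j\|=\|x_{t-2}-x_j\|+\Delta_{t-1}+\Delta_t.$$
Thus $Q\ge2L\min(\Delta_{t-1},\Delta_t)\ge2La$. ∎

### 6.11 Proof of Theorem 4.2

Write $\Lambda=\Lambda_p$, and define

$$\rho_t=\frac{B_t}{B_{t-1}}\ge1,\qquad P_t=\rho_t\cdots\rho_{t-p+1}=\frac{B_t}{B_{t-p}},\qquad G_L(P)=\frac12+L\Big(1-\frac1P\Big).$$

The function $G_L$ is strictly increasing, and (2) gives $G_\Lambda(\lambda^p)=\lambda$.

**Moves.** At time $t\ge1$, move $\sigma=+1$ plays $z_t=U_t(x_t)$, and move $\sigma=-1$ plays $z_t=\ell_t(x_t)$. Both preserve consistency. Let $m_t$ be the center of $I_t$, and put

$$b_t=u_t+\tfrac12\big(U_t(x_t)+\ell_t(x_t)\big)-m_t,\qquad \gamma_t=\frac{g_t+|b_t|}{B_t}.$$

The adversary knows these values before moving. By Lemma 4.2, move $\sigma$ gives

$$R_t:=\frac12+\frac{\sigma(y_{t+1}-m_t)}{B_t}=G_L(P_t)+\frac{g_t+\sigma b_t}{B_t}.$$

We always have $\rho_{t+1}\ge R_t$. If $R_t>1$, then equality holds and $y_{t+1}$ exits in direction $\sigma$.

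Either move satisfies $|R_t-G_L(P_t)|\le\gamma_t$. The *greedy* move, chosen so that $\sigma b_t=|b_t|$, satisfies $R_t=G_L(P_t)+\gamma_t$.

**A gain repairs smaller losses.** We claim that for each $\gamma>0$ there is a number $\delta=\delta(\gamma)\in(0,\min(\gamma,1/p))$ with the following property. Let $L\in[\Lambda-\delta,\Lambda]$. Suppose that $p$ consecutive ratios are at least $\lambda$. Suppose they are followed by $n$ arbitrary moves, with $0\le n\le p+3$, each made at a time when $\gamma_t\le\delta$. Then:

- (a) Each of these $n$ moves has $R_t\ge(1+\lambda)/2$.
- (b) If the next time has $\gamma_t\ge\gamma$, and $p$ greedy moves are made starting then, the $p$ resulting ratios are at least $\lambda$.

To prove the claim, form a comparison sequence starting with $p$ copies of $\lambda$. Let $P$ denote the product of its latest $p$ terms. Append $G_L(P)-\delta$ for $n$ steps, then $G_L(P)+\gamma$ once, then $G_L(P)$ for $p-1$ steps. Since $G_L$ is increasing, these terms are lower bounds for the corresponding $R_t$ as long as they stay positive.

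At $(\delta,L)=(0,\Lambda)$, the first $n$ appended terms equal $\lambda$, and the last $p$ strictly exceed $\lambda$. The terms are continuous in $(\delta,L)$ near that point, and there are finitely many values of $n$. The claim follows.

**Parameters.** Let

$$\delta_{p+4}=\frac{\Lambda(\lambda-1)}{4(\lambda+1)(\Lambda+1)^2},\qquad \delta_{j-1}=\delta(\delta_j)\quad(j=p+4,\dots,1),\qquad L=\Lambda-\delta_0.$$

Then $0<\delta_0<\dots<\delta_{p+4}\le\min(\Lambda/4,1/2)$. In particular, $\Lambda/2\le L<\Lambda$.

**Start.** By (2) and $\delta_0<1/p$, we have $L+\frac12>\lambda$. Choose $z_0$ so large that $\rho_1\ge\lambda$ and $G_L(\rho_1)\ge\lambda$. Then make $p-1$ greedy moves. Since $P_t\ge\rho_1$ during these moves, $\rho_1,\dots,\rho_p$ are all at least $\lambda$.

**Cycles.** A cycle starts when the latest $p$ ratios are at least $\lambda$. Its *script* consists of $p+2$ moves $+1$ followed by one move $-1$. At step $j=1,2,\dots$ of the cycle:

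- If $\gamma_t>\delta_j$, make $p$ greedy moves and end the cycle.
- Otherwise, make the $j$th scripted move.

We check that the first alternative occurs by step $p+4$. Suppose the whole script is played, with its last move at time $t$. Every scripted move was made with $\gamma\le\delta_{p+3}$. By (a), each exits in its intended direction, with a ratio in $[(1+\lambda)/2,\ \Lambda+1]$. Lemma 4.3 then gives

$$\gamma_{t+1}\ge\frac{L(B_{t-1}-B_{t-2})}{B_{t+1}}=\frac{L(1-1/\rho_{t-1})}{\rho_t\,\rho_{t+1}}\ge\frac{\Lambda(\lambda-1)}{2(\lambda+1)(\Lambda+1)^2}>\delta_{p+4}.$$

Now let $j\le p+4$ be the step at which the first alternative occurs. All earlier steps of the cycle had $\gamma_t\le\delta_{j-1}=\delta(\delta_j)$, and $L\ge\Lambda-\delta_{j-1}$. By (b), the cycle ends with $p$ ratios of at least $\lambda$, so the next cycle can begin.

Every ratio $\rho_t$ with $t\ge1$ is therefore at least $(1+\lambda)/2>1$. Hence $B_t\to\infty$ and the output is unbounded. All choices were consistent, so this trajectory is produced by a single $f\in\mathcal F_p(L)$. ∎
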